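\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\diag}{diag}

\title{A Polynomial Cascade: \\ The Precision Threshold of Sequential Rank-1 Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential learning builds a rank-$r$ regression model from $r$ inexact rank-1 fits. The guarantees of Vandchali, Liao and Kyrillidis for this procedure need an accuracy that is exponentially small in $r$. We determine how far this requirement can be relaxed when every fit has relative error at most $\eta$. On \emph{every} dataset, such errors can make the spectral norm of the residual exceed the optimum by a factor of order $r^{\gamma}$, where $\gamma\sim\eta^2/(2\ln(1/\eta))$ as $\eta\to0$, even though the training loss falls at each step. We prove an upper bound, free of spectral gaps, whose exponent has the same asymptotics. Together, the bounds describe the worst-case error of every instance through one power mean of its singular values. For power-law spectra, a constant-factor approximation is guaranteed if and only if $\eta=O(\sqrt{\log\log r/\log r})$.
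\end{abstract}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}\small
\begin{center}\textbf{Paper Meta-Analysis Card}\end{center}
\textbf{Research genesis:} Existing upper bounds allow errors to compound exponentially. They do not say whether errors compound at all.

\smallskip
\textbf{Thought process:} An inexact step removes the top singular value and may raise others. One error direction can replace the value just removed, while a second slowly lifts the values below it.

\smallskip
\textbf{Methodology:} The lower bounds schedule explicit $3\times3$ and $2\times2$ updates. The upper bound uses a Schatten-type potential that discounts the top singular value.

\smallskip
\textbf{What remains open:} The exact exponent at a fixed $\eta$.

\smallskip
\textbf{Limitations:} The errors are adversarial and the model is linear.

\smallskip
\textbf{Practical considerations:} Ending each fit with an exact least-squares solve in one factor removes the growth.
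\end{minipage}}
\end{center}

\section{Introduction}

Learning a model one component at a time is an old idea, going back to Hotelling's deflation \cite{hotelling}. It lets the user choose the rank during training, which is useful in low-rank adaptation \cite{lora}. Each component, however, is fitted to a residual that contains the mistakes of its predecessors.

Vandchali, Liao and Kyrillidis \cite{vlk} analyze this effect in low-rank linear regression. In their bounds, each step multiplies the earlier errors by a factor of the form $2+6\sigma/\mathcal T\ge 8$, where $\sigma$ is a singular value and $\mathcal T$ a spectral gap. Their hypothesis for $r$ components therefore forces the first fit to have relative error below $8^{2-r}$. We ask how much precision is really needed, and in particular whether some fixed precision suffices for all ranks.

\textbf{Our setting.}
Given inputs $\bX\in\R^{d\times n}$ and labels $\bY\in\R^{m\times n}$, the inexact algorithm of \cite{vlk} runs
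\begin{equation}\label{eq:alg}
\bY_1=\bY;\qquad (\mb a_k,\mb b_k)\approx\operatorname*{arg\,min}_{\mb a\in\R^d,\,\mb b\in\R^m}\|\bY_k-\mb b\mb a^\top\bX\|_F;\qquad \bY_{k+1}=\bY_k-\mb b_k\mb a_k^\top\bX .
\end{equation}
As in that paper, we assume nothing about the rank-1 subroutine except the size of its error. We take this error to be at most a fraction $\eta$ of the component being fitted.

\textbf{Motivation.}
A solver stopped at a relative tolerance, or a component stored with a fixed number of significant digits, makes errors of this kind. Our main metric is the spectral norm. For whitened inputs and noiseless labels, it equals the largest prediction error over unit test inputs. It can behave very differently from the training loss, which does not detect the residual being concentrated in a few directions.

\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textit{A lower bound on every dataset.} For each fixed $\eta>0$, the error can exceed the optimum by a power of $r$, whatever the spectral gaps are (Theorem~\ref{thm:lower}).
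\item \textit{A matching growth bound.} The exponent of this power is $(1+o(1))\,\eta^2/(2\ln(1/\eta))$ as $\eta\to0$, including the leading constant (Theorem~\ref{thm:upper}).
\item \textit{The error of each instance.} We bound the worst-case spectral and Frobenius errors from both sides for all spectra (Theorem~\ref{thm:instance}). This gives the precision threshold. It also shows that exact solves can be worth more at the end of the run than at the beginning (Corollary~\ref{cor:power}).
\item \textit{Generalization.} With noisy labels, the same mechanism multiplies the statistical error by a power of $r$ (Theorem~\ref{thm:noise}).
\end{itemize}

\section{Background}

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The singular values $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ are extended by zeros.

\textbf{Problem setup.}
Assume that $\bX$ has full row rank, and put
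\[
\mb Q=\bX^\top(\bX\bX^\top)^{-1/2},\qquad \bR_k=\bY_k\mb Q,\qquad \bZ_k=\mb b_k\mb a_k^\top\bX\mb Q,\qquad \sigma_j^\star=\sigma_j(\bR_1).
\]
The columns of $\mb Q$ are an orthonormal basis of the row space of $\bX$. No update changes the part of $\bY$ outside this space, so we call $\bR_k\in\R^{m\times d}$ the residual. For noiseless labels $\bY=\bW^\star\bX$, it has the same singular values as $\bY_k$.

Since $\bX\mb Q$ is invertible, $\bZ_k$ can be any matrix of rank at most one, and \eqref{eq:alg} reads $\bR_{k+1}=\bR_k-\bZ_k$. An exact step subtracts a top singular component $s_k\mb u_k\mb v_k^\top$ of $\bR_k$, where $s_k=\|\bR_k\|_2$. After $r$ exact steps the spectral error is $\sigma_{r+1}^\star$, which is optimal among models of rank $r$.

\begin{definition}[Relative accuracy]\label{def:acc}
Following \cite{vlk}, let $\bm\delta_k=\mb b_k\mb a_k^\top-\overline{\mb b}_k\overline{\mb a}_k^\top$, where $(\overline{\mb a}_k,\overline{\mb b}_k)$ is an exact minimizer in \eqref{eq:alg}. Step $k$ is \emph{$\eta$-accurate} if $\|\bm\delta_k\bX\|_F\le\eta\|\overline{\mb b}_k\overline{\mb a}_k^\top\bX\|_F$, that is, if
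\[
\|\bZ_k-s_k\mb u_k\mb v_k^\top\|_F\le\eta s_k .
\]
A run is $\eta$-accurate if all its steps are. For given data, $\Err_r$ and $\Err_r^F$ are the suprema of $\|\bR_{r+1}\|_2$ and $\|\bR_{r+1}\|_F$ over $\eta$-accurate runs.
\end{definition}

If the minimizer is not unique, our results hold under any rule for selecting it. Throughout, $0<\eta\le\eta_0$ for a sufficiently small absolute constant $\eta_0$. We define $\gamma_\pm\in(0,1/e)$ and $\beta$ by
\begin{equation}\label{eq:exponents}
\gamma_-\Big(\ln\frac1{\gamma_-}+5\Big)=\eta^2,\qquad \gamma_+\ln\frac1{\gamma_+}=\eta^2,\qquad \beta=\log_2\frac{\sqrt2}{\eta}.
\end{equation}
As $\eta\to0$, both $\gamma_\pm$ are asymptotic to $\eta^2/(2\ln(1/\eta))$, and $\gamma_+/\gamma_-=1+O(1/\ln(1/\eta))$.

\textbf{Related works.}
The closest results are those of \cite{vlk} and their counterparts for Hotelling's deflation by Liao et al.\ \cite{liao}. Both papers give gap-dependent upper bounds that grow exponentially with the rank. Su, Liao and Kyrillidis \cite{adapad} let errors vanish by revisiting all components in parallel, assuming spectral gaps and a contractive subroutine. Lin, Lu and Bai \cite{llb} study the backward stability of Hotelling's deflation. We know of no earlier lower bound showing unbounded growth of the residual in \eqref{eq:alg} at a fixed small relative accuracy.

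\textit{Deflation by projection.} Allen-Zhu and Li \cite{lazy} prove gap-free spectral-norm guarantees, with polynomially small error per step, when each computed direction is projected out. Jambulapati et al.\ \cite{jambu} sharpen the black-box analysis of that algorithm for two other notions of approximation. A projection cannot increase the spectral norm, so the growth studied here does not occur in their setting.

\textit{Greedy methods.} Inexact greedy expansions are classically analyzed in the ambient Hilbert norm \cite{temlyakov,gn}, which here is the Frobenius norm. Gilles \cite{gilles} bounds the residuals of approximately pivoted QR and LU through determinants, and hence through the leading singular values. Our bound \eqref{eq:best} plays a similar role for \eqref{eq:alg}.

\textit{Cup games.} Our picture of the process comes from the game of Dietz and Sleator \cite{ds}, in which one player adds water to cups and the other empties the fullest cup. Here the cups are singular values. Interlacing restricts how they can be filled, so the classical filling strategy is unavailable.

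\section{Error propagation during training}

We start with the lower bound, which makes no assumption on the spectrum. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For all data and all integers $r\ge0$ and $i\ge1$, some $\eta$-accurate run satisfies
\[
\sigma_i(\bR_{r+1})\ \ge\ e^{-\eta^2}\Big(1+\frac ri\Big)^{\gamma_-}\sigma^\star_{r+i}.
\]
In particular, $\Err_r\ge e^{-\eta^2}(r+1)^{\gamma_-}\sigma_{r+1}^\star$.
\end{theorem}

Thus no fixed precision guarantees a constant-factor approximation for all ranks. The next theorem, proved in Appendix~\ref{app:upper}, limits the growth.

\begin{theorem}\label{thm:upper}
For all data and all integers $r\ge0$ and $i\ge1$, every $\eta$-accurate run satisfies
\[
\sigma_i(\bR_{r+1})\ \le\ e^{2\eta^2}\Big(1+\frac ri\Big)^{\gamma_+}\min_{k\le r+1}\|\bR_k\|_2 .
\]
\end{theorem}

For example, if $\bX=\bY$ is the identity matrix of any order greater than $r$, then
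\[
e^{-\eta^2}(r+1)^{\gamma_-}\le\Err_r\le e^{2\eta^2}(r+1)^{\gamma_+}.
\]
The zero model has error $1$ on this instance, so the learned model can be worse than the zero model by an arbitrarily large factor.

\begin{remark}
The training loss gives no warning of this growth. The error of a step has rank at most two, so its nuclear norm is at most $\sqrt2\eta s_k$. Expanding the square gives $\|\bR_{k+1}\|_F^2\le\|\bR_k\|_F^2-(1-3\eta)s_k^2$. Every step thus achieves nearly the largest possible decrease of the loss, which is $s_k^2$.
\end{remark}

To describe an arbitrary instance, we also need the size of the smallest residual along the run. Define
\[
M_r(\rho)=\Big(\frac1r\sum_{j=1}^r(\sigma_j^\star)^{1/\rho}\Big)^{\rho},\qquad \mathrm{OPT}_r=\sum_{j>r}(\sigma_j^\star)^2 .
\]

\begin{theorem}\label{thm:instance}
Let $r\ge1$. Every $\eta$-accurate run satisfies
\begin{equation}\label{eq:best}
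\min_{k\le r}\|\bR_k\|_2\le 2^{\rho+2}M_r(\rho)\qquad\text{for all }\rho\in[2,\beta].
\end{equation}
Moreover, for all data with $\min(m,d)\ge2r$, writing $M=M_r(\beta)$,
\begin{gather}
\frac{\eta^2}{4}\,r^{\gamma_-}M\ \le\ \Err_r\ \le\ \frac8\eta\,r^{\gamma_+}M,\label{eq:spec}\\
\max\{\mathrm{OPT}_r,\ \eta^2rM^2\}\ \le\ (\Err^F_r)^2\ \le\ \mathrm{OPT}_r+70\,\eta^{-2}rM^2.\label{eq:frob}
\end{gather}
\end{theorem}

The proof is in Appendix~\ref{app:instance}. Inequality \eqref{eq:frob} determines the worst-case error in the norm used by \cite{vlk}, up to factors that depend only on $\eta$.

\begin{remark}
The exponent $\beta$ reflects a second effect: an inexact step can split one singular value into two smaller ones. If $\bR_1\neq\mb 0$ has a fixed rank and fixed singular values, then $M_r(\beta)\asymp r^{-\beta}$. Hence, in large dimension, surplus components repair the earlier errors only at a polynomial rate in the worst case.
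\end{remark}

\begin{corollary}\label{cor:power}
Fix $\alpha\ge0$. Let $r\to\infty$ along instances with $\min(m,d)\ge 2r$ and $\sigma_j^\star\asymp j^{-\alpha}$ uniformly for $j\le2r$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Rate.} For fixed $\eta$ with $\beta\ne\alpha$, we have $r^{\gamma_--\min(\alpha,\beta)}\lesssim\Err_r\lesssim r^{\gamma_+-\min(\alpha,\beta)}$.
\item \emph{Threshold.} For $\eta=\eta(r)$, we have $\Err_r=O(\sigma_{r+1}^\star)$ if and only if $\eta=O\big(\sqrt{\ln\ln r/\ln r}\big)$.
\item \emph{Allocation.} Fix $\eta$ with $\beta>\alpha$, let $r$ be even, and let half of the steps be exact. If these are the first $r/2$ steps, the worst-case spectral error is $\Omega(r^{\gamma_-}\sigma_{r+1}^\star)$. If they are the last $r/2$ steps, it is $O(\sigma_{r+1}^\star)$.
\end{enumerate}
\end{corollary}

Part (ii) replaces the exponentially small precision by one that is both necessary and sufficient. Part (iii) concerns the recommendation in \cite{vlk} to spend more effort on early components. For worst-case spectral error, the preference can be reversed.

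\begin{remark}\label{rem:refit}
Suppose that the $\eta$-accurate subroutine ends by solving exactly for $\mb b_k$ given $\mb a_k$, as alternating least squares does. Then $\bR_{k+1}$ is $\bR_k$ times an orthogonal projection, so $\|\bR_k\|_2$ is nonincreasing. In this case \eqref{eq:best} bounds the final residual, with no factor $r^{\gamma_+}$.
\end{remark}

\section{Generalization of sequential rank-1 learning}

Let $\bY=\bW^\star\bX+\bm{\mathcal E}$ with $\operatorname{rank}(\bW^\star)=r^\star$, and let $\widehat\bW=\sum_{k\le r}\mb b_k\mb a_k^\top$. Then
\begin{equation}\label{eq:param}
(\bW^\star-\widehat\bW)(\bX\bX^\top)^{1/2}=\bR_{r+1}-\bm{\mathcal E}\mb Q .
\end{equation}

\textbf{Noiseless labels.}
If $\bm{\mathcal E}=\mb0$, then $\|\bW^\star-\widehat\bW\|_2$ lies between $\|\bR_{r+1}\|_2/\sigma_{\max}(\bX)$ and $\|\bR_{r+1}\|_2/\sigma_{\min}(\bX)$, and likewise in the Frobenius norm. All the bounds above therefore transfer to parameter recovery, up to the condition number of $\bX$.

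\textbf{Noisy labels.}
With exact steps, choosing too large a rank costs only a constant factor in spectral norm. With inexact steps, the noise supplies many comparable singular values on which the cascade can act.

\begin{theorem}\label{thm:noise}
Fix $\bX$ and $\bW^\star$, and let $\bm{\mathcal E}$ have i.i.d.\ $\mathcal N(0,\varepsilon^2)$ entries. Put $D=\max(m,d)$. Suppose that $r\ge\max(r^\star,1)$ and $r+r^\star+1\le\min(m,d)/4$. With probability at least $1-2e^{-D/32}$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the exact run has $\|\bW^\star-\widehat\bW\|_2\le\frac92\varepsilon\sqrt D/\sigma_{\min}(\bX)$;
\item some $\eta$-accurate run has $\|\bW^\star-\widehat\bW\|_2\ge\big(\frac15r^{\gamma_-}-\frac94\big)\varepsilon\sqrt D/\sigma_{\max}(\bX)$;
\item every $\eta$-accurate run has, for an absolute constant $C$,
\[
\|\bW^\star-\widehat\bW\|_2\le\frac{C\,r^{\gamma_+}}{\eta^2\sigma_{\min}(\bX)}\Big(\varepsilon\sqrt D+\Big(\frac{r^\star}{r}\Big)^{\beta}\|\bW^\star\bX\|_2\Big).
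\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:noise}.

\section{Limitations}

Our lower bounds choose the errors adversarially. They limit every analysis that uses only the size of the errors, but they do not show that randomly initialized gradient descent produces a cascade. The exponents $\gamma_\pm$ are small, so the growth matters only at very large ranks. At ordinary ranks, Theorem~\ref{thm:upper} is best read as a stability guarantee. The two exponents agree asymptotically as $\eta\to0$ but differ at each fixed $\eta$. We have not computed $\eta_0$ or optimized the prefactors in Theorem~\ref{thm:instance}, and we report no experiments.

\section{Conclusion}

At a fixed relative precision, errors in sequential rank-1 learning can compound on every dataset, and the worst-case rate is polynomial in the rank. For power-law spectra, the precision needed to prevent this is of order $\sqrt{\log\log r/\log r}$. Two questions remain:\\
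---\textit{The exact exponent}: Does $\ln\Err_r/\ln r$ converge on identity matrices at a fixed $\eta$, and to what value?\\
---\textit{Specific subroutines}: Can a standard solver that updates both factors simultaneously produce unbounded growth?

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{Proof overview.}
Raising a singular value by a fraction $B$ of the top value costs about $B$ in squared relative error. We spend almost the whole budget $\eta^2$ on raising a low singular value to replace the top one as it is removed. The remainder lifts a second singular value very slightly. About $1/\gamma$ such steps lift that value by a factor $2^\gamma$. If only half of the singular values are lifted from each level to the next, then enough replacements are left $\log_2(1/\gamma)$ levels below the top. Reaching them costs about $\gamma\ln(1/\gamma)$, which explains \eqref{eq:exponents}.

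The standard facts used in the proofs are stated in Appendix~\ref{app:facts}.

\subsection{Two elementary moves}

Let $\mathcal S$ be a multiset of nonnegative numbers, called \emph{tokens}. We say that $\bR\in\R^{m\times d}$ \emph{dominates} $\mathcal S$ if the tokens can be assigned to distinct indices $j\le\min(m,d)$ so that each token is at most the corresponding $\sigma_j(\bR)$. By sorting, any chosen largest token can be assigned to $j=1$.

\begin{lemma}\label{lem:moves}
Let $\bR$ dominate $\mathcal S$, and let $s>0$ be a largest token. For each move below, some $\eta$-accurate step produces a residual that dominates the new multiset.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Lift.} Delete $s$, and raise two other tokens $x,y$ to $x'\in[x,s)$ and $y'\ge y$, provided that
\begin{equation}\label{eq:cost}
B+2A+(A+B)^2\le\eta^2,\qquad\text{where } A=\frac{x'-x}{s-x},\quad B=\frac{y'-y}{s}.
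\end{equation}
The token $x$ may be omitted, in which case $A=0$.
\item \emph{Split.} If $|\mathcal S|<\min(m,d)$, replace $s$ by two tokens equal to $2^{-\beta}s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale so that $\|\bR\|_2=1$; then $s\le1$. Work in singular bases in which the exact rank-1 fit is $\mb e_1\mb e_1^\top$. By negating left basis vectors, we may give the other diagonal entries of $\bR$ any signs. Our step will change only one diagonal block $\diag(d_1,\dots,d_l)$, where $d_1=1$ and $d_j<1$ for $j\geq2$.

Suppose $d_1\ge d_1'\ge d_2\ge\dots\ge d_l\ge d_l'$. Fact~\ref{f:inter} gives a vector $\mb w$ such that subtracting $\bZ=\mb w\mb w^\top$ from the block leaves the eigenvalues $d_j'$. The trace determines $\|\mb w\|_2^2$, and the characteristic polynomial evaluated at $1$ determines $w_1^2$. Hence
\begin{equation}\label{eq:exactcost}
\|\bZ-\mb e_1\mb e_1^\top\|_F^2=1+\|\mb w\|_2^4-2w_1^2
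=1+\Big(\sum_j(d_j-d_j')\Big)^2-2\,\frac{\prod_{j\ge1}(1-d_j')}{\prod_{j\ge2}(1-d_j)} .
\end{equation}

(a) Let $\hat x\ge x$ and $\hat y\ge y$ be the assigned singular values. Put $\Delta=\max(y'-\hat y,0)\le B$ and $\zeta=\Delta/(1+\hat y)$. First suppose $\hat x<x'$, and put
\[
\xi=\frac{x'-\hat x}{1-\hat x}\le\frac{x'-x}{1-x}\le A.
\]
Use the block $(1,\hat x,-\hat y)$ with target eigenvalues $(x',0,-\hat y-\Delta)$. Then \eqref{eq:exactcost} equals
\[
1+\big(1+\Delta-(1-\hat x)\xi\big)^2-2(1-\xi)(1+\zeta)
=2\hat y\zeta+2\hat x\xi+2\xi\zeta+\big(\Delta-(1-\hat x)\xi\big)^2 .
\]
Since $\hat x,\hat y\in[0,1]$, this is at most $\Delta+2\xi+(\xi+\Delta)^2\le\eta^2$. If $\hat x\ge x'$, or if $x$ is omitted, use the block $(1,-\hat y)$ with target $(0,-\hat y-\Delta)$. The same formula then holds with $\xi=0$.

(b) Put $\theta=2^{-\beta}=\eta/\sqrt2$, and let $\hat y$ be an unassigned singular value. If $\hat y\ge\theta$, take $\bZ=(1-\theta)\mb e_1\mb e_1^\top$. Otherwise use the block $(1,-\hat y)$ with target $(\theta,-\theta)$. Then \eqref{eq:exactcost} equals $\big(2\theta^2-\hat y^2(1-\hat y)\big)/(1+\hat y)\le\eta^2$.
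\end{proof}

\subsection{The schedule}

We may assume $\sigma_{r+i}^\star>0$. Write $\gamma=\gamma_-$, $L=\lceil\log_2(1/\gamma)\rceil$ and $K=2^L\in[1/\gamma,2/\gamma]$. Let $J\ge0$ be the largest integer with $T:=Ki(2^J-1)\le r$. Define levels and counts by
\[
t_j=2^{(j-2)\gamma}\sigma_{r+i}^\star\quad(j\in\mathbb Z),\qquad N_j=i\,2^{J-j}\quad(j\le J).
\]
\emph{Configuration $j$} consists of one \emph{leader} token at level $t_{j+2}$, $N_j$ \emph{climbers} at level $t_j$, and $N_{h+1}$ \emph{reserves} at level $t_h$ for each $h=j-L,\dots,j-1$.

For $0\le j<J$, we pass from configuration $j$ to configuration $j+1$ as follows. Half of the climbers become the $N_{j+1}$ reserves at level $t_j$. Each of the other $N_{j+1}$ climbers is raised to $t_{j+1}$ in $K$ equal increments, with one increment per lift. This takes $KN_{j+1}=N_{j-L+1}$ lifts, which is exactly the number of reserves at level $t_{j-L}$. In each lift, $s$ is the leader, $x$ is the climber, and $y$ is one of these reserves. The reserve is raised to $t_{j+2}$ and becomes the new leader. In the last lift it is raised to $t_{j+3}$ instead.

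In every one of these lifts, the leader is the largest token, and
\begin{align*}
A&\le\frac{(t_{j+1}-t_j)/K}{t_{j+2}-t_{j+1}}\le\frac1K\le\gamma,\\
B&\le\frac{t_{j+3}-t_{j-L}}{t_{j+2}}\le2^\gamma(L+3)\gamma\ln2\le2^\gamma\gamma\Big(\ln\frac1\gamma+4\ln2\Big).
\end{align*}
The left side of \eqref{eq:cost} is therefore at most $\gamma\ln(1/\gamma)+(2+4\ln2)\gamma+O(\gamma^2\ln^2(1/\gamma))$. Since $2+4\ln2<5$, this is at most $\eta^2$ when $\eta_0$ is small. So all the lifts are allowed. Going from configuration $0$ to configuration $J$ takes $\sum_{j=0}^{J-1}KN_{j+1}=T$ lifts.

We now discard the tokens that are not needed. Keep the $T$ tokens that are deleted as leaders, the final leader, and $i-1$ of the final climbers. Every token used as $y$ becomes a leader, so it is kept. Any other token can appear in a lift only as $x$, so we may remove it from the start and omit it from its lifts. What remains is a sequence of $T$ lifts that starts from $T+i$ tokens, each at most $t_2=\sigma_{r+i}^\star$, and ends with $i$ tokens, each at least $t_J$.

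Begin the run with $r-T$ exact steps. The residual then has $T+i$ singular values that are at least $\sigma_{r+i}^\star$, so it dominates the starting tokens. Applying Lemma~\ref{lem:moves}(a) $T$ times gives $\sigma_i(\bR_{r+1})\ge t_J$. By the maximality of $J$, we have $2^{J+1}>1+r/(Ki)\ge\frac\gamma2(1+r/i)$. Hence
\[
t_J\ge\Big(\frac\gamma{16}\Big)^{\gamma}\Big(1+\frac ri\Big)^\gamma\sigma_{r+i}^\star\ge e^{-\eta^2}\Big(1+\frac ri\Big)^\gamma\sigma_{r+i}^\star ,
\]
where the last step uses \eqref{eq:exponents} and $\ln16<5$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\textbf{Proof overview.}
Let $p=1/\gamma_+$, so that $p\eta^2=\ln p$. The Schatten $p$-norm is not monotone along a run, because one lift can multiply the top singular value by about $1+\eta^2$, and hence its $p$-th power by about $p$. We compensate by giving the top singular value a small weight:
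\[
\Phi(\bR)=\frac1{2p}\,\sigma_1(\bR)^p+\sum_{j\ge2}\sigma_j(\bR)^p .
\]

\begin{lemma}\label{lem:mono}
Every $\eta$-accurate step $\bR\mapsto\bR'=\bR-\bZ$ satisfies $\Phi(\bR')\le\Phi(\bR)$.
\end{lemma}

We first deduce the theorem. Fix $k\le r+1$. Since $\bR_{r+1}-\bR_k$ has rank at most $r$, Fact~\ref{f:weyl} gives $\sigma_j(\bR_{r+1})^p\ge\sigma_{j+r}(\bR_k)^p$. Subtract these inequalities, for all $j>i$, from $\Phi(\bR_{r+1})\le\Phi(\bR_k)$. There remain $i$ terms on the left and $i+r$ terms on the right, so
\[
\frac{i}{2p}\,\sigma_i(\bR_{r+1})^p\le(i+r)\|\bR_k\|_2^p .
\]
Theorem~\ref{thm:upper} follows because $(2p)^{1/p}\le p^{2/p}=e^{2\eta^2}$.

\subsection{Proof of Lemma~\ref{lem:mono}}

All $O(\cdot)$ and $o(\cdot)$ terms below refer to $\eta\to0$ and are uniform in the matrices and their dimensions. We will use
\begin{equation}\label{eq:small}
p\eta^3=\eta\ln p=o(1),\qquad (1-\eta)^p\le p^{-1/\eta}=o(1/p).
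\end{equation}

The case $\bR=\mb0$ is trivial. After scaling, padding with zeros and changing bases, we may assume $\bR=\diag(1,\bm\Lambda)$, where $\bm\Lambda=\diag(\lambda_1,\dots,\lambda_N)$ with $1\ge\lambda_1\ge\dots\ge\lambda_N\ge0$, and $\|\bZ-\mb e_1\mb e_1^\top\|_F\le\eta$. Thus $\Phi(\bR)=\frac1{2p}+\sum_j\lambda_j^p$. The entry $z=Z_{11}$ lies in $[1-\eta,1+\eta]$, and we can write
\begin{equation}\label{eq:Z}
\bZ=z\begin{pmatrix}1\\ \mb f+\mb g\end{pmatrix}\begin{pmatrix}1\\ \mb f-\mb g\end{pmatrix}^{\!\top},\qquad 2z^2\big(\|\mb f\|_2^2+\|\mb g\|_2^2\big)\le\eta^2,
\end{equation}
with $\mb f,\mb g\in\R^N$. The inequality comes from the first row and column of $\bZ$. Let $\sigma_j'=\sigma_j(\bR')$, and note that $\sigma_1'\le1+\eta$.

\medskip\noindent\textit{Step 1: reduction to two positive rank-1 updates.}
Fix $t\in[1-\eta,1+\eta]$. For $\tilde{\mb x}=(x_0,\mb x)$ and $\tilde{\mb y}=(y_0,\mb y)$ in $\R^{1+N}$, consider the quadratic form
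\[
q_t=(\tilde{\mb x}+\tilde{\mb y})^\top\bR'(\tilde{\mb x}-\tilde{\mb y})-t\big(\|\tilde{\mb x}\|_2^2+\|\tilde{\mb y}\|_2^2\big).
\]
Its eigenvalues are $\pm\sigma_j'-t$, so it has exactly $\#\{j:\sigma_j'>t\}$ positive eigenvalues. With $F=\mb f^\top\mb x+\mb g^\top\mb y$ and $G=\mb g^\top\mb x+\mb f^\top\mb y$, we have
\begin{align*}
q_t={}&(1-t)x_0^2-z(x_0+F)^2-(1+t)y_0^2+z(y_0+G)^2\\
&+\mb x^\top(\bm\Lambda-t\bI)\mb x-\mb y^\top(\bm\Lambda+t\bI)\mb y .
\end{align*}
This is strictly concave in $(x_0,y_0)$, because $1-t<z<1+t$. Maximizing over these two variables gives
\[
q_t\le\frac{z(1-t)}{z-1+t}F^2+\frac{z(1+t)}{1+t-z}G^2+\mb x^\top(\bm\Lambda-t\bI)\mb x-t\|\mb y\|_2^2 .
\]
The coefficient of $F^2$ is at most $(1+O(\eta))(1-t)_+$, and that of $G^2$ is $2+O(\eta)$. By \eqref{eq:Z},
\[
F^2\le(1+\eta)(\mb f^\top\mb x)^2+(1+\eta^{-1})\|\mb g\|_2^2\|\mb y\|_2^2\le(1+\eta)(\mb f^\top\mb x)^2+O(\eta)\|\mb y\|_2^2,
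\]
and the same holds for $G^2$ with $\mb f$ and $\mb g$ exchanged. The term $-t\|\mb y\|_2^2$ absorbs the $O(\eta)\|\mb y\|_2^2$ terms. So there is $\kappa=1+O(\eta)$, independent of $t$, such that
\[
q_t\le\mb x^\top\mb H_t\mb x,\qquad\text{where }\ \mb H_t=\mb S-t\bI+\kappa(1-t)_+\mb f\mb f^\top,\quad \mb S=\bm\Lambda+2\kappa\,\mb g\mb g^\top .
\]
On any subspace where $q_t$ is positive definite, the projection to $\mb x$ is injective, and $\mb H_t$ is positive definite on its image. Therefore $\mb H_t$ has at least $\#\{j:\sigma_j'>t\}$ positive eigenvalues.

Put $\ell_f=\kappa\|\mb f\|_2^2$ and $\ell_g=2\kappa\|\mb g\|_2^2$. By \eqref{eq:Z} and \eqref{eq:small},
\begin{equation}\label{eq:budget}
p(\ell_g+2\ell_f)\le p\eta^2(1+O(\eta))=\ln p+o(1).
\end{equation}

\medskip\noindent\textit{Step 2: bounds on the new singular values.}
Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $\mb S$, and let $\mb T=(\bI+\kappa\mb f\mb f^\top)^{-1/2}$. For $t<1$,
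\[
\mb T\mb H_t\mb T=(1-t)\bI-\mb T(\bI-\mb S)\mb T .
\]
By Fact~\ref{f:ost}, the eigenvalues of $\mb T(\bI-\mb S)\mb T$, in increasing order, are $(1-\mu_j)/\omega_j$ with $\omega_j\in[1,1+\ell_f]$. We may take $\prod_j\omega_j=1+\ell_f$. If $\bI-\mb S$ is invertible, this follows by comparing determinants. Otherwise, perturb $\mb S$ by vanishing multiples of $\bI$ and pass to a subsequence along which the $\omega_j$ converge. In particular,
\begin{equation}\label{eq:omega}
\sum_j(\omega_j-1)\le\ell_f .
\end{equation}
Define $\nu_j=\mu_j$ if $\mu_j\ge1$, and $\nu_j=1-(1-\mu_j)/\omega_j$ otherwise. The $\nu_j$ are nonincreasing, and
\begin{equation}\label{eq:nu}
\nu_j\ge\mu_j\ge\lambda_j,\qquad \nu_j-\mu_j=(\omega_j-1)(1-\nu_j)_+ .
\end{equation}
Both for $t<1$ and for $t\ge1$, the number of positive eigenvalues of $\mb H_t$ is $\#\{j:\nu_j>t\}$. Let $h=\#\{j:\sigma_j'>1-\eta\}$. Step 1 now shows that $h\le N$ and that $\sigma_j'\le\nu_j$ for all $j\le h$.

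For the other singular values, Fact~\ref{f:weyl} gives $\sigma_j'\le\sigma_{j-1}(\bR)=\lambda_{j-2}$ when $3\le j\le N+1$. Hence
\[
\sum_{j>h}(\sigma_j')^p\le2(1-\eta)^p+\sum_{j>h}\lambda_j^p .
\]
If $h=0$, this and \eqref{eq:small} prove the lemma. Assume from now on that $h\ge1$. Then $\nu_1>1-\eta$, and
\begin{equation}\label{eq:phi}
\Phi(\bR')\le\frac{\nu_1^p}{2p}+\sum_{j\ge2}\nu_j^p+o(1/p)\le\frac{\mu_1^p}{2p}+\sum_{j\ge2}\mu_j^p+\sum_{j\ge1}(\nu_j^p-\mu_j^p)+o(1/p).
\end{equation}
By \eqref{eq:nu}, $\nu_1-\mu_1\le\ell_f\eta=O(\eta^3)$. Thus $\mu_1\ge1-2\eta$, and $\nu_1^{p/2}\le2\mu_1^{p/2}$ by \eqref{eq:small}.

\medskip\noindent\textit{Step 3: the effect of $\mb f$.}
For $p\ge4$ and $x\in[0,1]$, we have $p(1-x)x^{p/2-1}\le2(1-2/p)^{p/2-1}\le1$. Using convexity of $x^p$, then \eqref{eq:nu} and \eqref{eq:omega},
\begin{equation}\label{eq:gain}
\sum_j(\nu_j^p-\mu_j^p)\le\sum_j(\omega_j-1)\,p(1-\nu_j)_+\nu_j^{p-1}\le\ell_f\,\nu_1^{p/2}\le2\ell_f\,\mu_1^{p/2}.
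\end{equation}

\medskip\noindent\textit{Step 4: the effect of $\mb g$.}
By Fact~\ref{f:inter}, the intervals $[\lambda_j,\mu_j]$ with $j\ge2$ lie in $[0,\lambda_1]$ and have disjoint interiors. By the trace of $\mb S$, their total length is $\ell_g-(\mu_1-\lambda_1)$. The integral of the increasing function $px^{p-1}$ over them is at most its integral over $[\mu_1-\ell_g,\lambda_1]$. Therefore
\begin{equation}\label{eq:loss}
\sum_{j\ge2}\mu_j^p\le\sum_{j\ge1}\lambda_j^p-(\mu_1-\ell_g)^p .
\end{equation}
Set $\chi=\mu_1^{p/2}e^{p\ell_f}$. Since $\mu_1\ge1-2\eta$ and $\ell_g=O(\eta^2)$, \eqref{eq:small} and \eqref{eq:budget} give
\begin{equation}\label{eq:loss2}
(\mu_1-\ell_g)^p\ge\mu_1^pe^{-p\ell_g-o(1)}\ge(1-o(1))\,\chi^2/p .
\end{equation}

\medskip\noindent\textit{Step 5: combining the bounds.}
We have $\mu_1^p\le\chi^2$. Since $x\le e^{x-1}$, we also have $p\ell_f\mu_1^{p/2}\le\chi/e$. Substituting \eqref{eq:gain}--\eqref{eq:loss2} into \eqref{eq:phi} yields
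\[
p\big(\Phi(\bR')-\Phi(\bR)\big)\le-\Big(\frac12-o(1)\Big)(1+\chi^2)+\frac2e\,\chi\le-\Big(\frac12-\frac1e-o(1)\Big)(1+\chi^2).
\]
The right side is negative when $\eta_0$ is small. \qed

\section{Proofs of Theorem~\ref{thm:instance} and Corollary~\ref{cor:power}}\label{app:instance}

We may assume $\bR_1\ne\mb0$.

\subsection{Upper bounds}

To prove \eqref{eq:best}, scale so that $M_r(\rho)=1$. Put $q=1/\rho\le1/2$ and $x_*=(1-q)^{-1/q}\le4$, and define
\[
\psi(x)=\begin{cases}q\,x_*^{q-1}x,&0\le x\le x_*,\\ x^q-1,&x\ge x_*,\end{cases}\qquad \Psi(\bR)=\sum_j\psi(\sigma_j(\bR)).
\]
The two pieces agree in value and slope at $x_*$. So $\psi$ is increasing and concave, $\psi(0)=0$, and $\psi(x)<x^q$ for $x>0$.

Suppose that $s_k>2^{\rho+2}$ for all $k\le r$. The error $\bZ_k-s_k\mb u_k\mb v_k^\top$ has rank at most two, and the mean of its first two singular values is at most $\eta s_k/\sqrt2\le2^{-\rho}s_k$. Also $2^{-\rho}s_k\ge x_*$. By Fact~\ref{f:rot} and concavity,
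\[
\Psi(\bR_{k+1})\le\Psi(\bR_k)-\psi(s_k)+2\psi(2^{-\rho}s_k)=\Psi(\bR_k)-1 .
\]
On the other hand, $\Psi(\bR_{r+1})\ge\sum_{j>r}\psi(\sigma_j^\star)$ by Fact~\ref{f:weyl}. Hence
\[
r\le\Psi(\bR_1)-\Psi(\bR_{r+1})\le\sum_{j\le r}\psi(\sigma_j^\star)<\sum_{j\le r}(\sigma_j^\star)^q=r .
\]
This contradiction proves \eqref{eq:best}.

Take $\rho=\beta$ and apply Theorem~\ref{thm:upper}. For all $i$,
\[
\sigma_i(\bR_{r+1})\le4\sqrt2\,e^{2\eta^2}\eta^{-1}(1+r/i)^{\gamma_+}M .
\]
The case $i=1$ gives the upper bound in \eqref{eq:spec} when $\eta_0$ is small. Next,
\[
\sum_{i\le2r}(1+r/i)^{2\gamma_+}\le\sum_{i\le2r}(3r/i)^{2\gamma_+}\le\frac{2r\,(3/2)^{2\gamma_+}}{1-2\gamma_+},
\]
so the first $2r$ squared singular values of $\bR_{r+1}$ sum to at most $70\eta^{-2}rM^2$. The others sum to at most $\mathrm{OPT}_r$, since $\sigma_i(\bR_{r+1})\le\sigma_{i-r}^\star$ by Fact~\ref{f:weyl}. This is the upper bound in \eqref{eq:frob}.

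\subsection{Lower bounds}

Start with the tokens $\sigma_1^\star,\dots,\sigma_r^\star$, and give a token $x$ the \emph{weight} $x^{1/\beta}$. The total weight is $rw$, where $w=M^{1/\beta}$. A split replaces the heaviest token by two tokens of half its weight. By Lemma~\ref{lem:moves}(b), it is available whenever there are fewer than $2r$ tokens.

After $r$ splits there are $2r$ tokens of mean weight $w/2$. By convexity,
\[
\|\bR_{r+1}\|_F^2\ge2r(w/2)^{2\beta}=\eta^2rM^2 .
\]
Every run also has $\|\bR_{r+1}\|_F^2\ge\mathrm{OPT}_r$ by Fact~\ref{f:weyl}. This proves the lower bound in \eqref{eq:frob}.

For \eqref{eq:spec}, start again from the same $r$ tokens and discard those of weight below $w/3$. This leaves $N\in[1,r]$ tokens of total weight at least $2rw/3$. Perform $k=\lceil(r+1-N)/2\rceil$ splits. Before each split there are at most $N+k-1\le r$ tokens, so the heaviest has weight at least $2w/3$. All weights therefore stay at least $w/3$. At the end there are $N+k\ge r-k+1$ tokens, and so
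\[
\sigma_{r-k+1}(\bR_{k+1})\ge3^{-\beta}M\ge4^{-\beta}M=\eta^2M/2 .
\]
Apply Theorem~\ref{thm:lower} to $\bR_{k+1}$, with $i=1$ and the remaining $r-k$ steps. Since $k\le\lceil r/2\rceil$, we have $r-k+1\ge r/2$. Thus $\Err_r\ge e^{-\eta^2}(r/2)^{\gamma_-}\eta^2M/2\ge\eta^2r^{\gamma_-}M/4$. \qed

\subsection{Proof of Corollary~\ref{cor:power}}

For fixed $\rho\ne\alpha$ we have $M_r(\rho)\asymp r^{-\min(\alpha,\rho)}$. So (i) follows from \eqref{eq:spec}.

For (ii), suppose $\Err_r=O(\sigma_{r+1}^\star)$. Theorem~\ref{thm:lower} gives $\gamma_-=O(1/\ln r)$, and then \eqref{eq:exponents} gives $\eta^2=O(\ln\ln r/\ln r)$. Conversely, this bound on $\eta$ implies $\gamma_+=O(1/\ln r)$, and it implies $\beta\ge\alpha+2$ for large $r$. Theorem~\ref{thm:upper} and \eqref{eq:best} with $\rho=\alpha+2$ then give $\Err_r=O(r^{-\alpha})$.

For (iii), if the first $r/2$ steps are exact, apply Theorem~\ref{thm:lower} to $\bR_{r/2+1}$ with $r/2$ steps. If the last $r/2$ steps are exact, then $\|\bR_{r+1}\|_2=\sigma_{r/2+1}(\bR_{r/2+1})$. By Theorem~\ref{thm:upper} and \eqref{eq:best}, this is $O(M_{r/2}(\beta))=O(r^{-\alpha})$. \qed

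\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

The matrix $\mb G=\bm{\mathcal E}\mb Q\in\R^{m\times d}$ has i.i.d.\ $\mathcal N(0,\varepsilon^2)$ entries, and $\bR_1=\bW^\star\bX\mb Q+\mb G$. Let $k=r+r^\star+1$. Apply Fact~\ref{f:gauss}, with $t=\sqrt D/4$, to $\mb G$ and to a fixed $D\times k$ submatrix of $\mb G$ or $\mb G^\top$. With probability at least $1-2e^{-D/32}$, we get $\|\mb G\|_2\le\frac94\varepsilon\sqrt D$ and $\sigma_k(\mb G)\ge\frac14\varepsilon\sqrt D$. On this event, Fact~\ref{f:weyl} gives
\[
\tfrac14\varepsilon\sqrt D\le\sigma_k(\mb G)\le\sigma_{r+1}^\star\le\|\mb G\|_2\le\tfrac94\varepsilon\sqrt D .
\]
Part (i) now follows from \eqref{eq:param}. Part (ii) follows from \eqref{eq:param} and Theorem~\ref{thm:lower}.

For (iii), use $\sigma_j^\star\le\sigma_j(\bW^\star\bX)+\|\mb G\|_2$ and the subadditivity of $x^{1/\beta}$ to obtain
\[
M_r(\beta)^{1/\beta}\le\|\mb G\|_2^{1/\beta}+\frac{r^\star}{r}\|\bW^\star\bX\|_2^{1/\beta}.
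\]
Hence $M_r(\beta)\le2^\beta\big(\|\mb G\|_2+(r^\star/r)^\beta\|\bW^\star\bX\|_2\big)$. Insert this into \eqref{eq:spec} and \eqref{eq:param}, and recall that $2^\beta=\sqrt2/\eta$. \qed

\section{Supporting theorems and lemmas}\label{app:facts}

\begin{fact}[Weyl's inequality; see \cite{hj}]\label{f:weyl}
For matrices of the same size, $\sigma_{i+j-1}(\mb A+\mb B)\le\sigma_i(\mb A)+\sigma_j(\mb B)$. In particular, if $\operatorname{rank}(\mb A-\mb A')\le r$, then $\sigma_{i+r}(\mb A)\le\sigma_i(\mb A')$.
\end{fact}

\begin{fact}[Interlacing and its converse; {\cite[Section 4.3]{hj}}]\label{f:inter}
Let $\mb A$ be real symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Numbers $\mu_1\ge\dots\ge\mu_N$ are the eigenvalues of $\mb A+\mb w\mb w^\top$ for some real $\mb w$ if and only if $\mu_1\ge\lambda_1\ge\mu_2\ge\dots\ge\mu_N\ge\lambda_N$. Negating gives the corresponding statement for $\mb A-\mb w\mb w^\top$.
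\end{fact}

\begin{fact}[Ostrowski's theorem; {\cite[Section 4.5]{hj}}]\label{f:ost}
Let $\mb A$ be real symmetric and $\mb T$ invertible. With eigenvalues in increasing order, $\lambda_j(\mb T\mb A\mb T^\top)=\theta_j\lambda_j(\mb A)$ for some $\theta_j\in[\sigma_{\min}(\mb T)^2,\sigma_{\max}(\mb T)^2]$.
\end{fact}

\begin{fact}[Rotfel'd's inequality; see \cite{thompson}]\label{f:rot}
If $\psi$ is concave and nondecreasing on $[0,\infty)$ with $\psi(0)=0$, then $\sum_j\psi(\sigma_j(\mb A+\mb B))\le\sum_j\psi(\sigma_j(\mb A))+\sum_j\psi(\sigma_j(\mb B))$.
\end{fact}

\begin{fact}[Gaussian matrices; \cite{dsz}]\label{f:gauss}
Let $\mb A\in\R^{N\times k}$, with $N\ge k$, have i.i.d.\ standard normal entries. For $t>0$, each of the events $\sigma_1(\mb A)>\sqrt N+\sqrt k+t$ and $\sigma_k(\mb A)<\sqrt N-\sqrt k-t$ has probability at most $e^{-t^2/2}$.
\end{fact}

\end{document}
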